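# HOW MANY FIELDS ARE NEEDED TO CONVEXIFY A FREE BOUNDARY PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouchitté and Phan showed that a scalar variational problem with a non convex potential can be convexified exactly, without raising the dimension, if the gradient energy is one-homogeneous and the boundary datum avoids the set where the potential exceeds its convex envelope. We show that dropping either condition can defeat every local convex relaxation with finitely many fields, whatever space independent encoding of the values is used. For each radial convex coercive integrand that vanishes at the origin and is not one-homogeneous, we construct a single free boundary problem on a box, with binary data on two faces and a bounded source, on which $M$ fields leave a gap of at least $cM^{-2}\log^{-3}(M+1)$. For power and area integrands, the worst gap on this box over sources bounded by one has exact order $M^{-2}$. For the total variation, a $C^2$ domain and a sufficiently deep concave two-well potential, the worst gap lies between two quantization errors of the boundary datum. In that setting finitely many fields suffice for all sources if and only if the datum takes finitely many values.

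**Keywords:** convex relaxation, exclusion principle, free boundaries, lower bounds

**Mathematics Subject Classification:** 49J45, 49M20, 35R35

**Contents**

1. Introduction
2. Finite relaxations and main results
3. Proof of the lower bound for non homogeneous integrands
4. Counterexamples with forbidden boundary values

Appendix A. Proof of the upper bounds

## 1. Introduction

This paper concerns the size of convex reformulations of scalar problems

$$(\mathcal P)\qquad \inf\Big\{\int_\Omega \big(h(\nabla u)+g(u)-f(x)u\big)\,dx\ :\ u=u_0\ \text{on }\Gamma\Big\},$$

where $\Omega\subset\mathbb R^N$, $h$ is convex and $g$ is not. Such a problem becomes convex when $u$ is replaced by the indicator of its subgraph [1, 5, 16]. The price is a continuum of unknown fields on $\Omega$, one for each level of $u$. Bouchitté and Phan [6] proved that one field is enough, and that $g$ may be replaced by $g^{**}$, under two conditions:

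- a) $h$ is positively one-homogeneous;
- b) $u_0$ avoids the set $Z:=\{g>g^{**}\}$ of *forbidden values*.

Their proof goes through an exclusion principle that originates with Visintin [18]. They also give two examples in which one condition fails and passing to $g^{**}$ lowers the infimum. These examples rule out one particular relaxation. They leave open whether another convex problem on $\Omega$, perhaps with a few more fields, is exact. Their first example is in fact repaired by a second field (Remark 2.7).

We prove that no such repair exists in general. We allow an arbitrary encoding $u\mapsto\Phi(u)\in\mathbb R^M$ and an arbitrary local convex minorant of the energy, both chosen with full knowledge of the data. Let $\gamma_M$ be the smallest gap achievable in this way. Without a), we construct for every radial integrand one problem satisfying b) on which $\gamma_M>0$ for all $M$. For power and area integrands we find the optimal worst case rate, which is $M^{-2}$. Without b), even the total variation can give $\gamma_M\ge c/M$, and this happens for every non convex $g$ on a suitable box. For deep concave potentials on $C^2$ domains, we estimate the worst gap from both sides for each boundary datum.

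Relaxations with finitely many fields have been studied mainly in imaging. Piecewise affine encodings give the sublabel-accurate methods [13, 14]. On graphs, general dual subspaces were proposed by Fix and Agarwal [9]. The closest work is that of Bauermeister, Laude, Möllenhoff, Moeller and Cremers [3], who bound the gap on a fixed graph by $O(1/(K\sqrt d))$ for $K$ polynomial pieces of degree $d$. Rates for moment hierarchies are given in [17]. These are upper bounds for specified encodings, and we know of no earlier lower bound for $(\mathcal P)$ that holds for all encodings. The gap found by Carioni and Patrini [7] for the Mumford–Shah functional is of another kind, since it concerns the full lifting in dimension $N+1$.

Our lower bounds use the fact that a relaxation cannot distinguish two mixtures of competitors with the same $\Phi$-moments. It can therefore pass from one to the other at no cost. If $(\mathcal P)$ has suitably many minimizers, a small gap then forces an explicit matrix to be close to one of low rank. Moment matching and rank bounds are familiar tools; compare Yannakakis' work on linear programs [19] and the width barrier for transport problems [15]. The main task here is to realize a matrix of high approximate rank by exact global minimizers, using only a bounded source.

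Section 2 states the results. Sections 3 and 4 treat the failure of a) and of b). The upper bounds are proved in the Appendix.

## 2. Finite relaxations and main results

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with outer normal $\nu_\Omega$. Let $\Gamma\subset\partial\Omega$ be Borel and $I:=[0,1]$. We assume throughout:

(A1) $h:\mathbb R^N\to[0,\infty)$ is convex and even, $h(0)=0$, and $h(z)\to\infty$ as $|z|\to\infty$.

(A2) $g:I\to\mathbb R$ is bounded and lower semicontinuous.

(A3) $f\in L^\infty(\Omega)$, and $u_0:\Gamma\to I$ is Borel.

The energy of $u\in BV(\Omega;I)$ is the measure on $\overline\Omega$ given by

$$F(u,\cdot):=h(Du)+(g(u)-fu)\,\mathcal L^N+h^\infty\big((u_0-u)\nu_\Omega\big)\,\mathcal H^{N-1}\llcorner\Gamma .$$

The recession function $h^\infty$, which also defines the singular part of $h(Du)$, may be infinite. We write $F(u):=F(u,\overline\Omega)$ and $\inf(\mathcal P):=\inf F$, and we assume that this infimum is finite. We refer to [2] for the coarea formula, slicing and the chain rule in $BV$.

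**Definition 2.1.** A *relaxation with $M$ fields* consists of a bounded Borel map $\Phi:I\to\mathbb R^M$, a convex set $\mathcal V\subset L^1(\Omega;\mathbb R^M)$ containing $\Phi(u)$ for all $u\in BV(\Omega;I)$, and a functional $G$ such that:

(R1) for $v\in\mathcal V$, $G(v,\cdot)$ is a Borel measure on $\overline\Omega$ with values in $(-\infty,+\infty]$;

(R2) $G(\cdot,B)$ is convex for every Borel set $B$;

(R3) $G(\Phi(u),\cdot)\le F(u,\cdot)$ for every $u\in BV(\Omega;I)$.

Its gap is
$$\operatorname{gap}(G):=\inf(\mathcal P)-\inf_{v\in\mathcal V}G(v,\overline\Omega)\ge0 .$$
We denote by $\gamma_M$ the infimum of the gaps of all relaxations with $M$ fields.

The sequence $\gamma_M$ is non increasing. Theorem 2.4 of [6] gives $\gamma_1=0$ under a) and b), with $\Phi(t)=t$.

**Remark 2.2.** The definition covers convex integral functionals of $(v,Dv)$ whose bulk, singular and boundary densities minorize those of $F$ along $\Phi$. They may depend arbitrarily on $x$ and on the data. Without (R1), the convex envelope of $F(\cdot,B)$ would be exact. If (R3) were imposed only on $\overline\Omega$, the constant density $\inf(\mathcal P)/|\Omega|$ would be exact. Encodings that depend on $x$ are not covered.

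We first keep b) and drop a). For a radial integrand $h(z)=H(|z|)$, extend $H$ evenly to $\mathbb R$ and set

$$H^\infty:=\lim_{r\to\infty}\frac{H(r)}r,\qquad \lambda^*:=\sup\{H^*(p):H^*(p)<\infty\}\in[0,\infty].$$

Then $\lambda^*=0$ exactly when $h$ is one-homogeneous. For $0<\lambda<\lambda^*$ there is a unique $p_0>0$ with $H^*(p_0)=\lambda$. We call $\lambda$ *regular* if the right derivative of $H^*$ is differentiable at $p_0$.

Almost every $\lambda\in(0,\lambda^*)$ is regular, because this derivative is monotone and $H^*$ is locally Lipschitz inside its domain. All such $\lambda$ are regular for $H(r)=|r|^p$ with $p>1$, where $\lambda^*=\infty$, and for $H(r)=\sqrt{1+r^2}-1$, where $\lambda^*=1$.

**Theorem 2.3.** *Let $h(z)=H(|z|)$ and $g=\lambda\mathbf 1_{(0,1)}$ with $\lambda>0$.*

*i) If $\lambda\ge\lambda^*$ and $u_0$ takes values in $\{0,1\}$, then $\gamma_1=0$.*

*ii) If $\lambda<\lambda^*$ is regular, there are $L,c>0$ with the following property. Let $\Omega=(0,1)^{N-1}\times(0,L)$, let $\Gamma$ be the union of the faces $x_N=0$ and $x_N=L$, and let $u_0=x_N/L$. Then*
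$$\sup_{\|f\|_\infty\le1}\gamma_M\ \ge\ \frac c{M^2}\qquad\text{for all }M\ge1. \tag{2.1}$$
*Moreover there is a single source $f=f(x_N)$ with $\|f\|_\infty\le1$ for which*
$$\gamma_M\ \ge\ \frac{c}{M^2\log^3(M+1)}\qquad\text{for all }M\ge1. \tag{2.2}$$

The exponent cannot be improved for the usual integrands.

**Theorem 2.4.** *Let $h(z)=H(|z|)$, where $r\mapsto H(r^{1/q})$ is concave on $[0,\infty)$ for some $q\ge2$. Assume that $g$ agrees on $(0,1)$ with a function of $C^2(I)$ and that $u_0$ takes values in $\{0,1\}$. Then $\gamma_M\le CM^{-2}$, where $C$ is independent of $M$ and uniform for $f$ in bounded subsets of $L^\infty$.*

This applies to the power and area integrands. For anisotropic integrands we obtain a qualitative converse to the theorem of [6].

**Corollary 2.5.** *Let $h$ satisfy (A1). Suppose that for some $M$ one has $\gamma_M=0$ whenever $g=\lambda\mathbf 1_{(0,1)}$ with $\lambda>0$ and $u_0$ takes values in $\{0,1\}$, for all $\Omega,\Gamma,f$. Then $h$ is one-homogeneous.*

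Next we keep a) and drop b). The relevant quantity is the quantization error

$$e_n:=\min_{E\subset I,\ \#E\le n}\ \int_\Gamma\operatorname{dist}\big(u_0,E\cup\{0,1\}\big)\,d\mathcal H^{N-1}. \tag{2.3}$$

**Theorem 2.6.** *Let $h(z)=|z|$.*

*i) If $g$ is concave on $I$, then $\gamma_M\le2e_{M-1}$ for every $f$.*

*ii) Let $\Omega$ be of class $C^2$. There is $\lambda_\Omega>0$ such that, if*
$$g(t)\ge(1-t)g(0)+tg(1)+\lambda_\Omega\,t(1-t)\qquad\text{on }I, \tag{2.4}$$
*then for every $\Gamma$ and $u_0$ there is a source $f\in L^\infty(\Omega)$ with*
$$\gamma_M\ge\tfrac14\,e_{2M-1}\qquad\text{for all }M\ge1 .$$
*If $u_0$ takes $n\ge1$ distinct values in $(0,1)$ and one value in $\{0,1\}$, each on a set of positive measure, then also $\gamma_n>0$ for this source.*

**Remark 2.7.** Suppose that the hypotheses of both parts hold. Then finitely many fields suffice for all sources exactly when $u_0$ has finite essential range. If this range meets $\{0,1\}$ and contains exactly $n$ forbidden values, the least sufficient number of fields is $n+1$. The case $n=0$ is covered by [6].

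On the unit disc with $\Gamma=\partial\Omega$ and $u_0(e^{i\vartheta})=|\vartheta|/\pi$ for $|\vartheta|\le\pi$, one has $e_n=\pi/(2n+2)$. The source of ii) then gives
$$\frac{\pi}{16M}\le\gamma_M\le\frac\pi M .$$
By contrast, in Example 4.1 of [6] the potential is concave on $I$ and $u_0=\frac12$, so i) gives $\gamma_2=0$.

**Remark 2.8.** We do not settle the non regular values of $\lambda$ in Theorem 2.3, nor the best logarithmic factor in (2.2). All our examples have several minimizers, and we make no claim about generic data.

*Proof of Theorem 2.3 i).* Since $\lambda^*<\infty$ and $H^*(p)\ge p-H(1)$, we have $H^\infty<\infty$ and $H^*(H^\infty)=\lambda^*$. Hence $H(r)+\lambda\ge H^\infty|r|$. Take $\Phi(t)=t$, $\mathcal V=BV(\Omega;I)$ and
$$G(v,\cdot)=H^\infty|Dv|-fv\,\mathcal L^N+H^\infty|v-u_0|\,\mathcal H^{N-1}\llcorner\Gamma .$$
Condition (R3) holds because $\nabla u=0$ a.e. on $\{u\in\{0,1\}\}$. As $u_0$ is binary, the coarea formula gives $G(v,\overline\Omega)=\int_0^1F(\mathbf 1_{\{v>r\}})\,dr\ge\inf(\mathcal P)$. $\square$

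## 3. Proof of the lower bound for non homogeneous integrands

Besides additivity, the lower bounds use only one consequence of Definition 2.1. If $U$ is a random element of $BV(\Omega;I)$ with finitely many outcomes, then

$$v=\mathbb E\,\Phi(U)\quad\Longrightarrow\quad v\in\mathcal V\ \text{ and }\ G(v,B)\le\mathbb E\,F(U,B)\ \text{ for all Borel }B. \tag{3.1}$$

The same field $v$ may be represented by different $U$ on different sets $B$.

### 3.1. An exchange lemma

**Lemma 3.1.** *Let $u_j\in BV(\Omega;I)$ be finitely many functions with $F(u_j)\le\inf(\mathcal P)+\eta$. Assume that $u_j$ equals a constant $t_j$ on a slab $\{|x_N-\xi|<\tau\}$, and put $S_j:=F(u_j,\{x_N<\xi\})$. For every relaxation there is $\theta\in V:=\operatorname{span}(1,\Phi_1,\dots,\Phi_M)$ such that*
$$2\max_j|S_j-\theta(t_j)|\le\operatorname{gap}(G)+\eta .$$

*Proof.* Let $d:=\min_{\theta\in V}\max_j|S_j-\theta(t_j)|$. We may assume $d>0$. By duality there is a vector $\beta$ with
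$$\sum_j|\beta_j|=2,\qquad\sum_j\beta_jS_j=2d,\qquad\sum_j\beta_j\theta(t_j)=0\quad\text{for all }\theta\in V .$$
Since $1\in V$, the parts $\beta^+$ and $\beta^-$ are probability vectors. They satisfy $\sum\beta^+_j\Phi(t_j)=\sum\beta_j^-\Phi(t_j)$.

Let $J^\pm$ be independent indices with laws $\beta^\pm$. For $|\xi'-\xi|<\tau$, let $U$ equal $u_{J^-}$ below the plane $x_N=\xi'$ and $u_{J^+}$ above it. The field $v=\mathbb E\,\Phi(U)$ does not depend on $\xi'$. Apply (3.1) on $\{x_N<\xi\}$ with $\xi'>\xi$, and on $\{x_N\ge\xi\}$ with $\xi'<\xi$. This gives
$$G(v,\overline\Omega)\le\sum_j\beta^-_jS_j+\sum_j\beta_j^+\big(F(u_j)-S_j\big)\le\inf(\mathcal P)+\eta-2d.\qquad\square$$

### 3.2. A source with many minimizers

When $f=0$ and the box is long, the optimal transition from $0$ to $1$ can be translated freely. We construct sources that keep many translates exactly optimal, while their partial energies record a prescribed sequence of bits.

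Let $\lambda$ be regular. Put $k(r):=H^*(p_0+r)-\lambda$, let $\zeta$ be the right derivative of $k$, and let $z_0:=\zeta(0)>0$. Choose $C_0>0$ and $r_0\in(0,p_0]$ such that $k$ is finite near $[-r_0,r_0]$ and
$$|\zeta(r)-z_0|\le C_0|r|\le z_0/6\qquad\text{for }|r|\le r_0. \tag{3.2}$$
The function $m:=k/\zeta$ then satisfies $m(0)=0$ and $\frac12\le m(r)/r\le2$ for $0<|r|\le r_0$. Fix
$$L:=\frac3{2z_0},\qquad C_1:=\frac{7C_0}{z_0},\qquad\kappa:=\min\Big\{\frac{r_0}2,\frac1{2C_1}\Big\},\qquad\varepsilon:=\min\Big\{\frac\kappa6,\frac1{2z_0}\Big\}.$$

A *tooth* of width $\delta$ is a translate of $T_\delta(y):=\varepsilon\,(\min\{y,\delta-y\})_+$. Take any finite or countable family of closed intervals in $[0,\frac14]$ with disjoint interiors, called *cells*. Give each cell a bit $\sigma\in\{0,1\}$. Define $R:\mathbb R\to\mathbb R$ as follows:

- on a cell of length $3\delta$, $R$ consists of three consecutive teeth of width $\delta$, with coefficients $(1,\sigma,-1)$;
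- on the translate of that cell by $1$, the coefficients are $(-1,\sigma,1)$;
- elsewhere $R=0$.

Thus $R$ is $\varepsilon$-Lipschitz and $|R|\le\varepsilon/8\le r_0/2$.

Let $w$ be the inverse of $y\mapsto\int_0^y dy'/\zeta(R(y'))$. It is bi-Lipschitz, $w'=\zeta(R(w))$ a.e., and $Y:=w(L)\in[\frac54,\frac74]$. Set
$$\rho:=R\circ w,\qquad f:=-\rho',\qquad\Psi(y):=\int_0^y m(R(y'))\,dy',\qquad\Psi_*:=\Psi(\tfrac14)=\Psi(1).$$
Then $\rho(0)=\rho(L)=0$ and $\|f\|_\infty\le\frac76\varepsilon z_0\le1$.

Let $F_1$ be the one dimensional energy on $[0,L]$, with integrand $H$, potential $g$, source $f$ and boundary values $0$ and $1$. Consider the profiles
$$w_\alpha:=\min\{(w-\alpha)_+,1\},\qquad0\le\alpha\le\tfrac14 .$$

**Proposition 3.2.** *If $\alpha$ is an endpoint of a cell, then $w_\alpha$ minimizes $F_1$. If moreover $y:=w(\xi)\in(\frac14,1)$, then*
$$w_\alpha(\xi)=y-\alpha,\qquad F_1\big(w_\alpha,[0,\xi)\big)=p_0(y-\alpha)-\Psi_*+\Psi(\alpha). \tag{3.3}$$

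*Proof. Step 1: energy of the profiles.* Fenchel's equality gives, a.e. on $\{0<w_\alpha<1\}$,
$$H(w')+\lambda-\rho w'=p_0w'-k(\rho)=(p_0-m(\rho))\,w' .$$
Integrate the source term by parts, using $\rho(0)=\rho(\xi)=\rho(L)=0$. We obtain (3.3), as well as
$$F_1(w_\alpha)=p_0-\Psi_*+\Delta(\alpha),\qquad\Delta(\alpha):=\Psi_*-\Psi(\alpha+1)+\Psi(\alpha).$$

For $0\le\alpha\le1$ we have $\Delta(\alpha)=\int_0^\alpha\big(m(R(y))-m(R(y+1))\big)dy$. The integrand vanishes outside the cells and on their middle thirds. On a first third, with tooth $T$, it equals $m(T)-m(-T)\ge T$. On the last third it has the same profile with the opposite sign. Hence $\Delta=0$ outside the interiors of the cells. Since $|(T^2)'|\le2\varepsilon T$, integrating from the nearer end of a cell also gives
$$\Delta(\alpha)\ge\frac{R(\alpha+1)^2}{2\varepsilon}\qquad(0\le\alpha\le1). \tag{3.4}$$
It remains to prove that $F_1\ge p_0-\Psi_*$.

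*Step 2: reduction to one crossing.* Let $u\in BV((0,L);I)$. Complete its graph by vertical segments to a curve from $(0,0)$ to $(L,1)$. Parametrize this curve by arc length as $(x,t)$, with $\dot x\ge0$. Then
$$F_1(u)=\int\Big(\sup_{p\in\operatorname{dom}H^*}\{p\dot t-H^*(p)\dot x\}+g(t)\dot x-\rho(x)\dot t\Big).$$
The integrand is non negative a.e. Where $t\in\{0,1\}$, this follows from $\dot t=0$ a.e. Elsewhere, take $p=\rho(x)$ and use $H^*(\rho)\le\lambda$.

Choose a subarc from height $0$ to height $1$ whose interior lies in $\{0<t<1\}$. Let $\alpha\le\beta$ in $[0,Y]$ be the values of $w(x)$ at its ends. On this subarc take $p=p_0+s+\rho(x)$, with $|s|\le r_0/2$, and discard the rest of the curve. We get
$$F_1(u)\ge p_0+s-\int_\alpha^\beta\frac{k(R+s)}{\zeta(R)}\,dy. \tag{3.5}$$

*Step 3: the remainder in $s$.* Put $D(r,s):=k(r+s)-k(r)-s\zeta(r)$. By convexity,
$$0\le D(r,s)\le s\big(\zeta(r+s)-\zeta(r)\big).$$
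Where $R=0$, (3.2) gives $D\le C_0s^2$. On a tooth of signed height $\eta\ne0$, the function $R$ is uniformly distributed between $0$ and $\eta$. The mean of $D(R,s)$ over that tooth is therefore at most
$$\frac s\eta\big(k(\eta+s)-k(\eta)-k(s)\big)\le3C_0s^2 .$$
To see the last inequality, note that the bracket is symmetric in $\eta$ and $s$. When $|s|\le|\eta|$, write it as $\int_0^s(\zeta(\eta+r)-\zeta(r))\,dr$. Its modulus is then at most $3C_0|\eta s|$ by (3.2).

As $Y\le\frac74$ and $\zeta\ge\frac56z_0$, it follows that $\int_0^YD(R,s)/\zeta(R)\,dy\le C_1s^2$. Set $d:=\beta-\alpha-1\in[-1,1]$ and take $s=-\kappa d$ in (3.5). Then
$$F_1(u)\ge p_0-sd-C_1s^2-\Psi(\beta)+\Psi(\alpha)\ge p_0+3\varepsilon d^2-\Psi(\beta)+\Psi(\alpha). \tag{3.6}$$

*Step 4: conclusion.* By (3.6), it suffices to show that
$$\Psi(\beta)-\Psi(\alpha)\le\Psi_*+3\varepsilon d^2. \tag{3.7}$$
If $\alpha\le1$, then $|m(R)|\le2|R|$ and (3.4) give
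$$\Psi(\beta)-\Psi(\alpha+1)\le2|R(\alpha+1)||d|+\varepsilon d^2\le\frac{R(\alpha+1)^2}{2\varepsilon}+3\varepsilon d^2\le\Delta(\alpha)+3\varepsilon d^2 ,$$
which is (3.7). If $\alpha>1$, then $|d|\ge\frac14$, and
$$\Psi(\beta)-\Psi(\alpha)-\Psi_*\le2\int_{\mathbb R}|R|\le\frac\varepsilon8\le3\varepsilon d^2.\qquad\square$$

### 3.3. Choice of the bits

We use the classical maximal length shift register sequences [10]. Let $n=2^\nu-1$, let $\vartheta$ generate the multiplicative group of $\mathbb F_{2^\nu}$, and put $\sigma_i:=\operatorname{Tr}(\vartheta^i)\in\{0,1\}$. By orthogonality of the additive characters, the matrix $\mathsf B:=(1-2\sigma_{i+j})_{0\le i,j<n}$ satisfies
$$\mathsf B\mathsf B^T=(n+1)\,\mathrm{Id}-\mathbf 1\mathbf 1^T .$$
So $\sqrt{n+1}$ is a singular value of multiplicity $n-1$. If $n\ge2M+4$, the Eckart–Young theorem gives, for every matrix $\mathsf B'$ of rank at most $M+1$,
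$$\max_{i,j}|\mathsf B_{ij}-\mathsf B'_{ij}|^2\ge\frac{(n-M-2)(n+1)}{n^2}\ge\frac12 . \tag{3.8}$$

A *block* of order $n$ and length $\ell$ consists of $2n$ consecutive cells $[\alpha_i,\alpha_{i+1}]$, $0\le i<2n$, of common length $3\delta=\ell/(2n)$, carrying the bits $\sigma_i$.

*Proof of Theorem 2.3 ii).* By slicing, $F(u)\ge\int F_1(u(x',\cdot))\,dx'$. Hence the minimizers of Proposition 3.2, viewed as functions of $x_N$, minimize $F$. We claim that if the family of cells contains a block of length $\ell$ and order $n\ge2M+4$, then
$$\gamma_M\ge\frac{\varepsilon\,\ell^2}{864\,n^2}. \tag{3.9}$$

For $0\le i<n$ and $0\le j\le n$, put
$$\xi_i:=w^{-1}(\tfrac12+\alpha_i),\qquad t_j:=\tfrac12-3\delta j,\qquad S_{ij}:=F_1\big(w_{\alpha_{i+j}},[0,\xi_i)\big).$$
By (3.3), $w_{\alpha_{i+j}}(\xi_i)=t_j$, and for $j<n$,
$$S_{i,j+1}-S_{ij}=-3\delta p_0+A\,\sigma_{i+j},\qquad A:=\int m(T_\delta)\,dy\ge\frac{\varepsilon\delta^2}8. \tag{3.10}$$

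Compose $w_{\alpha_{i+j}}$ with a non decreasing $2$-Lipschitz map that equals $\xi_i$ within distance $\tau$ of $\xi_i$ and is the identity beyond distance $2\tau$. The flattened profile equals $t_j$ near $\xi_i$. Its total and partial energies change by $O(\tau)$.

Let $G$ be a relaxation with $M$ fields and finite gap $\gamma$. For each $i$, Lemma 3.1 provides $\theta_i\in V$ with
$$|S_{ij}-\theta_i(t_j)|\le\gamma/2+O(\tau)\qquad(0\le j\le n).$$
The matrix $\big(\theta_i(t_{j+1})-\theta_i(t_j)\big)_{i,j<n}$ has rank at most $M$. By (3.10), $\mathsf B$ is therefore entrywise within $2\gamma/A+O(\tau)$ of a matrix of rank at most $M+1$. Using (3.8) and letting $\tau\to0$, we get $\gamma\ge A/3$. Since $\delta=\ell/(6n)$, this proves (3.9).

For given $M$, the least admissible order $n=2^\nu-1$ satisfies $7\le n\le11M$. One block of this order and of length $\frac14$ gives (2.1).

For (2.2), use simultaneously one block of each order $2^\nu-1$, $\nu\ge3$, with length $\ell_\nu=\frac16\nu^{-3/2}$. These blocks fit in $[0,\frac14]$, because $\sum_{\nu\ge3}\ell_\nu\le\sqrt2/6$. Apply (3.9) to the least admissible order, for which $\nu\le\log_2(12M)$. $\square$

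*Proof of Corollary 2.5.* Suppose that $h$ is not one-homogeneous. Then $0<h^*(p)<\infty$ for some $p$, which we take along the $x_N$-axis. The function $H(r):=\min_{z'}h(z',r)$ has conjugate $H^*(s)=h^*(0,s)$, so $\lambda^*>0$. Choose a regular $\lambda$ and the source used for (2.1), and work on $\Omega_b:=(0,b)^{N-1}\times(0,L)$. Slicing gives $\inf(\mathcal P)\ge b^{N-1}\min F_1$.

Let $\tilde w$ be one of the finitely many flattened profiles above. Let $O$ be the open set $\{0<\tilde w<1\}$ with the closed flattening interval removed, so that $\tilde w'=0$ a.e. outside $O$. By coercivity there is a bounded measurable $z'(x_N)$, vanishing outside $O$, with $h(z',\tilde w')=H(\tilde w')$ a.e. Approximate it, boundedly and a.e., by $\varphi\in C_c^\infty(O;\mathbb R^{N-1})$.

For small $b$, the function $\tilde w(x_N)+\varphi(x_N)\cdot x'$ takes values in $(0,1)$ wherever $\varphi\neq0$. It is thus admissible, and it is still constant near the cut. Let $b\to0$, then $\varphi\to z'$, then $\tau\to0$. Its total and partial energies, divided by $b^{N-1}$, tend to $\min F_1$ and $S_{ij}$. Lemma 3.1 and (3.8) now give $\liminf_{b\to0}b^{1-N}\gamma_M\ge A/3>0$, a contradiction. $\square$

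## 4. Counterexamples with forbidden boundary values

In this section $h(z)=|z|$. Two minimizers will be enough, because the rank now comes from the boundary datum.

Fix $a<b$ in $I$. For $c\in[a,b]$ let $s_c(t):=\operatorname{sgn}(t-c)$, viewed in $L^2(a,b)$. Given $\Phi$, let $W$ be the space of derivatives of those functions in $\operatorname{span}(\Phi_1,\dots,\Phi_M)$ that are Lipschitz on $[a,b]$. Then $\dim W\le M$, and
$$d(c):=\operatorname{dist}_{L^2(a,b)}(s_c,W)$$
is continuous in $c$. Put $\bar v:=\frac12(\Phi(a)+\Phi(b))$.

A *link* between $v,v'\in\mathbb R^M$ is a pair of finitely valued random variables $(T,T')$ in $[a,b]$ with $\mathbb E\Phi(T)=v$ and $\mathbb E\Phi(T')=v'$. Its cost is $\mathbb E|T-T'|$.

**Lemma 4.1.** *For $c\in[a,b]$ and $\eta>0$, the points $\Phi(c)$ and $\bar v$ are joined by a finite chain of links of total cost at most $\frac{b-a}2-\frac14d(c)^2+\eta$.*

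*Proof.* On the span of the differences $\Phi(t')-\Phi(t)$, with $t,t'\in[a,b]$, define a seminorm by finite decompositions:
$$\|y\|:=\inf\Big\{\sum_i\beta_i|t_i'-t_i|\ :\ y=\sum_i\beta_i\big(\Phi(t_i')-\Phi(t_i)\big),\ \beta_i\ge0\Big\}.$$
By Hahn–Banach, some linear form is bounded by this seminorm and agrees with it at $\bar v-\Phi(c)$. Extend this form to $\mathbb R^M$ and compose it with $\Phi$. The resulting function $\theta$ is $1$-Lipschitz on $[a,b]$, so $\theta'\in W$. With $P_W$ the orthogonal projection onto $W$,
$$\|\bar v-\Phi(c)\|=\frac12\int_a^b\theta's_c\,dt\le\frac14\big(\|\theta'\|_2^2+\|P_Ws_c\|_2^2\big)\le\frac{b-a}2-\frac{d(c)^2}4 .$$

Choose a decomposition of $\bar v-\Phi(c)$ within $\eta/2$ of the infimum, and put $\beta:=\sum\beta_i$. For a large integer $n$ let
$$v_j:=\frac{(n-j)\Phi(c)+j\bar v+\sum_i\beta_i\Phi(t_i)}{n+\beta},\qquad0\le j\le n .$$
Moving each atom $t_i$ to $t_i'$ links $v_j$ to $v_{j+1}$, at cost $\sum\beta_i|t_i'-t_i|/(n+\beta)$. We can also link $\Phi(c)$ to $v_0$, and $v_n$ to $\bar v$, at cost at most $\beta/(n+\beta)$ each. For $n$ large the total is as required. $\square$

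**Proposition 4.2.** *Assume that $\partial\Omega$ is $C^2$ near almost every point of $\Gamma$, that the constants $a$ and $b$ both minimize $F$, and that $a\le u_0\le b$. Then every relaxation with $M$ fields satisfies*
$$\operatorname{gap}(G)\ge\frac14\int_\Gamma d(u_0)^2\,d\mathcal H^{N-1}\ge\frac14\,e^{a,b}_{2M-1}, \tag{4.1}$$
*where $e_n^{a,b}$ is defined as in (2.3) with $\{a,b\}$ in place of $\{0,1\}$.*

*Proof.* Averaging the energies of the two constants gives
$$\inf(\mathcal P)=E_0+\frac{b-a}2\,\mathcal H^{N-1}(\Gamma),\qquad E_0:=\frac12\int_\Omega\big(g(a)+g(b)-(a+b)f\big)\,dx .$$

Fix $\eta>0$. By the Lebesgue point and Vitali covering theorems, there are finitely many disjoint closed balls $B_i$ and values $c_i\in[a,b]$ with the following properties. The boundary is $C^2$ near each $P_i:=B_i\cap\partial\Omega$, the sets $\partial B_i\cap\partial\Omega$ are $\mathcal H^{N-1}$-null, and
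$$\mathcal H^{N-1}\Big(\Gamma\,\triangle\bigcup_iP_i\Big)\le\eta,\qquad\sum_i\int_{P_i\cap\Gamma}|u_0-c_i|\,d\mathcal H^{N-1}\le\eta .$$
Take chains $\Phi(c_i)=v^i_0,\dots,v^i_{n_i}=\bar v$ from Lemma 4.1. For small $\tau>0$, define $v:=v_j^i$ on the layer
$$B_i\cap\Omega\cap\{j\tau<\operatorname{dist}(\cdot,\partial\Omega)\le(j+1)\tau\},\qquad0\le j<n_i,$$
and $v:=\bar v$ on the rest of $\Omega$.

We have $v=\mathbb E\Phi(U)$ for every finitely valued random function $U$ that is constant on each piece and has the correct $\Phi$-mean there. The joint law is free. So we may apply (3.1) with a separate choice of $U$ on each of the following sets.

- Away from the layers, take $U=a$ or $b$ with equal probability. The contribution tends to $E_0$ as $\tau\to0$.
- The interiors of the layers and their sides on $\partial B_i$ contribute at most $o(1)$, since their volumes and areas, respectively, tend to zero.
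- On the interface between $v^i_j$ and $v^i_{j+1}$, use the corresponding link. The contribution is at most its cost times $\mathcal H^{N-1}(P_i)+o(1)$.
- On $\Gamma$, take $U=c_i$ in the first layer of $B_i$. The contribution is at most $2\eta$.

Adding these and letting $\tau\to0$, we obtain
$$\inf_{\mathcal V}G(\cdot,\overline\Omega)\le E_0+\sum_i\mathcal H^{N-1}(P_i)\Big(\frac{b-a}2-\frac{d(c_i)^2}4+\eta\Big)+2\eta .$$
Letting $\eta\to0$ gives the first inequality in (4.1).

For the second we use the theorem of Guruswami and Sinop [11]: *for a real matrix and integers $r\ge M\ge1$, there are at most $r$ columns such that projection onto their span has squared Frobenius error at most $\frac{r+1}{r+1-M}$ times that of the best approximation of rank $M$.*

By uniform approximation, it suffices to prove this second inequality when $u_0$ takes finitely many values $c_i$, on sets of measure $\mu_i$. Apply the theorem with $r=2M-1$ to the vectors $\sqrt{\mu_i}\,s_{c_i}$. We obtain a set $E$ of at most $2M-1$ values such that
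$$\sum_i\mu_i\operatorname{dist}^2\big(s_{c_i},\operatorname{span}\{s_c:c\in E\}\big)\le2\sum_i\mu_i\,d(c_i)^2 .$$
Functions in this span are constant between consecutive points $c_-<c_+$ of $E\cup\{a,b\}$. For $c_i\in[c_-,c_+]$, the squared distance on the left is therefore at least
$$\frac{4(c_i-c_-)(c_+-c_i)}{c_+-c_-}\ge2\operatorname{dist}\big(c_i,E\cup\{a,b\}\big).$$
Summing over $i$ completes the proof. $\square$

*Proof of Theorem 2.6 ii).* Choose $\delta>0$ so small that $(y,r)\mapsto y-r\nu_\Omega(y)$ is a diffeomorphism of $\partial\Omega\times(0,\delta)$ onto a collar in $\Omega$, with Jacobian $j(y,r)\ge1-r/(2\delta)$. For $u\in C^1(\overline\Omega)$ and $y\in\Gamma$,
$$\frac1\delta\int_0^\delta|u(y-r\nu_\Omega)-u_0(y)|\,dr\le|u(y)-u_0(y)|+\int_0^\delta\Big(1-\frac r\delta\Big)|\nabla u(y-r\nu_\Omega)|\,dr .$$
On the part of the collar above $\Gamma$, put $\omega:=1/(\delta j)\le2/\delta$ and $\bar u_0:=u_0(y)$. Put $\omega=\bar u_0=0$ elsewhere. Integration over $\Gamma$ and strict approximation give, for all $u\in BV(\Omega)$,
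$$\int_\Omega\omega\,|u-\bar u_0|\,dx\le|Du|(\Omega)+\int_\Gamma|u-u_0|\,d\mathcal H^{N-1}, \tag{4.2}$$
with equality for constants.

Set $\lambda_\Omega:=4/\delta$ and $f:=g(1)-g(0)+\omega(1-2\bar u_0)$. For $t,c\in I$ one has
$$|t-c|-(1-2c)t-c=-2\min\{t(1-c),\,c(1-t)\}\ge-2t(1-t).$$
Together with (2.4), this gives
$$g(t)-ft+\omega|t-\bar u_0|\ge g(0)+\omega\bar u_0 ,$$
with equality at $t=0$ and $t=1$. By (4.2), the constants $0$ and $1$ both minimize $F$. Proposition 4.2 yields $\gamma_M\ge\frac14e_{2M-1}$.

For the last assertion, let $c_0,\dots,c_n$ be the given values, taken on sets of measure $\mu_i>0$. The functions $\sqrt{\mu_i}\,s_{c_i}$ are linearly independent. If $\dim W\le n$, then $\sum\mu_id(c_i)^2$ is at least the least eigenvalue of their Gram matrix. This eigenvalue is positive and independent of $\Phi$, so (4.1) gives $\gamma_n>0$. $\square$

**Example 4.3.** The lower bound $c/M$ occurs for *every* non convex $g$ satisfying (A2), with a constant source. Choose an interval $J=[t_0-\ell,t_0+\ell]\subset Z$ with $\ell>0$, and choose $L$ with $L\min_J(g-g^{**})>2$. On $\Omega=(0,1)^{N-1}\times(0,L)$, prescribe $u_0=t_0-\ell x_1$ on the bottom face and $u_0=t_0+\ell x_1$ on the top face.

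The function $\tilde g(t):=Lg(t)+2|t-t_0|$ satisfies $\tilde g^{**}\le Lg^{**}+2<\tilde g$ on $J$. So $J$ lies in a component $(a,b)$ of $\{\tilde g>\tilde g^{**}\}$. On this component $\tilde g^{**}$ is affine, and it agrees with $\tilde g$ at the endpoints [6, Lemma 2.3]. Define the constant $f$ so that its slope there is $Lf$.

On each vertical segment the two boundary values have mean $t_0$. The variation along the segment plus the two boundary terms is therefore at least $2|u(x)-t_0|$, for a.e. point $x$ of the segment. Averaging gives
$$F(u)\ge\frac1L\int_\Omega\big(\tilde g(u)-Lfu\big)\,dx\ge\min_{t\in I}\big(\tilde g(t)-Lft\big),$$
with equality for the constants $a$ and $b$. The law of $u_0$ is $\ell^{-1}\mathcal L^1\llcorner J$, so $e_n^{a,b}\ge\ell/(n+2)$. By Proposition 4.2,
$$\gamma_M\ge\frac{\ell}{4(2M+1)}\qquad\text{for all }M\ge1 .$$
For $g(t)=t^2(1-t)^2$ and $t_0=\frac12$, symmetry gives $f=0$.

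## Appendix A. Proof of the upper bounds

### A.1. Proof of Theorem 2.6 i)

We use the standard piecewise affine encoding (see [13, 16]), with nodes adapted to $u_0$. Let $0=c_0<\dots<c_n=1$, with $n\le M$, be the points of $E\cup\{0,1\}$ for a set $E$ attaining $e_{M-1}$. Put
$$\delta_j:=c_j-c_{j-1},\qquad\Phi_j(t):=\min\{(t-c_{j-1})_+/\delta_j,\,1\}.$$
Let $\mathcal V$ be the set of $BV$ fields with $1\ge v_1\ge\dots\ge v_n\ge0$, and let $U_r(v):=\sum_j\delta_j\mathbf 1_{\{v_j>r\}}$. For $\varphi:I\to\mathbb R$, the function
$$\hat\varphi(v):=\int_0^1\varphi(U_r(v))\,dr=\varphi(0)+\sum_j\big(\varphi(c_j)-\varphi(c_{j-1})\big)v_j$$
is affine, and $\hat\varphi\circ\Phi$ is the piecewise affine interpolant of $\varphi$.

With $\varphi_x(t):=g(t)-f(x)t$ and $\psi_x(t):=|t-u_0(x)|$, define
$$G(v,\cdot):=\sum_j\delta_j|Dv_j|+\hat\varphi_x(v)\,\mathcal L^N+\Big(\hat\psi_x(v)-2\min_j|u_0-c_j|\Big)\mathcal H^{N-1}\llcorner\Gamma .$$
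Conditions (R1) and (R2) are clear. For (R3), the coarea formula gives $\sum\delta_j|D\Phi_j(u)|=|Du|$. The concave function $\varphi_x$ lies above its interpolant. The interpolant of $\psi_x$ exceeds $\psi_x$ by at most $2\min_j|u_0(x)-c_j|$.

Finally, the coarea formula gives
$$\inf(\mathcal P)\le\int_0^1F(U_r(v))\,dr\le G(v,\overline\Omega)+2e_{M-1}.\qquad\square$$

### A.2. Proof of Theorem 2.4

We smooth the values of $u$ with a positive trigonometric kernel, a device also used for polynomial optimization hierarchies (see [12]). A change of variable is needed to preserve the gradient energy, the jumps of $g$ at $0$ and $1$, and the Dirichlet condition, all up to $O(M^{-2})$.

Adding a constant to $g$ does not change $\gamma_M$, so we assume $g(t)-f(x)t\ge0$.

*Step 1: the encoding.* There is an even, strictly positive trigonometric polynomial
$$J(s)=\frac1{2\pi}\Big(1+2\sum_{j=1}^Ma_j\cos js\Big)$$
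such that a random variable $X$ with density $J$ on $[-\pi,\pi]$ satisfies $\|X\|_{2q}\le C/M$. Indeed, take the normalized Jackson kernel $(\sin(ns/2)/\sin(s/2))^{2l}$, with a fixed integer $l\ge q+1$ and $n=\lfloor M/l\rfloor+1$ [8, Chapter 7]. Then mix it with the uniform density, giving the latter weight $M^{-2q}$.

Fix a smooth, even, $2\pi$-periodic function $\chi$ that is non decreasing on $[0,\pi]$, equals $0$ on $[0,1]$ and equals $1$ on $[\pi-1,\pi]$. The function $\omega:=|\chi'|$ is smooth and non negative, so $\omega'^2\le C\omega$. Put $\omega_M(\tau):=\|\omega(\tau+X)\|_q$, which is smooth and positive.

We use Bonami's inequality [4]: $\frac12(|a+b|^q+|a-b|^q)\le(a^2+(q-1)b^2)^{q/2}$ for $q\ge2$. Since $X$ is symmetric, it gives
$$\|\omega(\tau)+\omega'(\tau)X\|_q^2\le\omega(\tau)^2+(q-1)\,\omega'(\tau)^2\|X\|_q^2\le\big(\omega(\tau)+CM^{-2}\big)^2 .$$
Taylor's formula then yields
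$$\omega-CM^{-2}\le\mathbb E\,\omega(\cdot+X)\le\omega_M\le\omega+CM^{-2}.$$
As $\int_0^\pi\mathbb E\,\omega(\tau+X)\,d\tau=1$, the number $\Lambda:=\int_0^\pi\omega_M$ lies in $[1,1+CM^{-2}]$.

Let $\phi:I\to[0,\pi]$ be the inverse of $\tau\mapsto\Lambda^{-1}\int_0^\tau\omega_M$. It satisfies
$$\phi'(t)\,\|\omega(\phi(t)+X)\|_q=\Lambda,\qquad|\chi(\phi(t))-t|\le CM^{-2}. \tag{A.1}$$
We take $\Phi(t):=(\cos j\phi(t))_{1\le j\le M}$, $K:=\operatorname{co}\Phi(I)$ and $\mathcal V:=BV(\Omega;K)$.

*Step 2: the functional.* For $v\in K$ and $\tau\in[0,\pi]$, define $\varrho$ and $\mathbf b$ by
$$\varrho(v,\tau):=\frac1\pi\Big(1+2\sum_ja_jv_j\cos j\tau\Big),\qquad\int_0^\tau\varrho(v,s)\,ds=\frac\tau\pi+\mathbf b(\tau)\cdot v .$$
Then $\varrho(\Phi(t),\tau)=J(\tau-\phi(t))+J(\tau+\phi(t))$. Hence $\varrho(v,\cdot)$ is a positive probability density for every $v\in K$. Moreover
$$|\mathbf b(\tau)\cdot\Phi'(t)|=\phi'(t)\,\big|J(\tau+\phi(t))-J(\tau-\phi(t))\big|\le\phi'(t)\,\varrho(\Phi(t),\tau). \tag{A.2}$$

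For $0<r<1$, let $Q_r(v)$ be the $r$-quantile of $\varrho(v,\cdot)$, and let $U_r(v):=\chi(Q_r(v))$. This function is smooth near $K$, with gradient $-\omega\,\mathbf b/\varrho$ evaluated at $\tau=Q_r(v)$. Let $F^r$ be the energy $F$ with boundary datum $U_r(\Phi(u_0))$, and set
$$G_0(v,\cdot):=\int_0^1F^r(U_r(v),\cdot)\,dr .$$
By the chain rule and the substitution $\tau=Q_r(v)$, the absolutely continuous part of $G_0$ has density
$$\int_0^\pi\Big[H\Big(\frac{\omega\,|\mathbf b\cdot\nabla v|}{\varrho(v,\tau)}\Big)+g(\chi)-f\chi\Big]\varrho(v,\tau)\,d\tau. \tag{A.3}$$
Its singular part is, with the convention $\infty\cdot0=0$,
$$H^\infty\int_0^\pi\omega\,\Big(|\mathbf b\cdot D^sv|+|\mathbf b\cdot(v-\Phi(u_0))|\,\mathcal H^{N-1}\llcorner\Gamma\Big)\,d\tau. \tag{A.4}$$
For the jump and boundary terms we used the layer cake identity
$$\int_0^1|U_r(v)-U_r(v')|\,dr=\int_0^\pi\omega\,|\mathbf b\cdot(v-v')|\,d\tau .$$
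Since $\varrho$ is affine in $v$ and the perspective of $h$ is convex, $G_0$ satisfies (R1) and (R2).

*Step 3: comparison with $F$.* Let $v=\Phi(u)$. Integrating an even periodic function against $\varrho(\Phi(t),\cdot)$ gives its expectation at $\phi(t)+X$. By (A.2), the concavity of $H(r^{1/q})$ and (A.1), the gradient term in (A.3) is therefore at most
$$\mathbb E\,H\big(\phi'(u)\,\omega(\phi(u)+X)\,|\nabla u|\big)\le H(\Lambda|\nabla u|)\le\Lambda^qH(|\nabla u|).$$
Likewise $\int_0^\pi\omega\,|\mathbf b\cdot\Phi'(t)|\,d\tau\le\Lambda$. So (A.4) is at most $\Lambda$ times the singular part of $F(u,\cdot)$.

For the remaining terms, put $t':=\chi(\phi(t)+X)$. We claim that
$$\mathbb E\big[g(t')-ft'\big]\le g(t)-ft+CM^{-2}\qquad(t\in I).$$
Let $g_0\in C^2(I)$ agree with $g$ on $(0,1)$. Lower semicontinuity gives $g\le g_0$. For $0<t<1$, the claim follows from Taylor's formula for $g_0\circ\chi-f\chi$, from $\mathbb EX=0$ and from (A.1). For $t\in\{0,1\}$, we have $t'=t$ except with probability at most
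$$\eta_M:=\mathbb P(|X|>1)\le CM^{-2},$$
and the claim follows again. Consequently $G:=\Lambda^{-q}\big(G_0-CM^{-2}\mathcal L^N\big)$ satisfies (R1)–(R3).

*Step 4: the gap.* For $\eta_M<r<1-\eta_M$ we have $U_r(\Phi(0))=0$ and $U_r(\Phi(1))=1$. As $u_0$ is binary, $F^r=F$ for these $r$. For the other $r$ we have $F^r\ge0$. Hence, for every $v\in\mathcal V$,
$$G(v,\overline\Omega)\ge\Lambda^{-q}\Big((1-2\eta_M)\inf(\mathcal P)-CM^{-2}|\Omega|\Big)\ge\inf(\mathcal P)-C'M^{-2}.\qquad\square$$
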